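# Steering Opinions in Signed Time-Varying Networks from a Subset of Agents: An Exact Criterion for Intermittent Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when inputs at a subset of agents can steer a signed directed network to any opinion profile, although every link may be off most of the time. Opinions follow signed Laplacian dynamics. Each arc has a fixed sign and its own bounded weight, known in advance to the controller. In every window of length $T$, the $\delta$-arcs satisfy a prescribed monotone requirement, such as reaching all agents from the actuated ones. We prove that every target can be reached in finite time under every such schedule if and only if no permitted arc set carries a *blind pattern*, a certain labelling of the nodes by four symbols. If there is none, time $3^nT$ suffices for $n$ unactuated agents, however weak or brief the links are. If there is one, a periodic schedule with suitable weight bounds defeats all inputs forever. The exponential horizon is unavoidable, even on acyclic graphs. The criterion is decidable in polynomial time when the $\delta$-arcs need only reach all agents, and is coNP-complete when every arc must be a $\delta$-arc.

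## I. INTRODUCTION

An information campaign reaches only part of a population directly and relies on social contacts to reach the rest. These contacts may be friendly or hostile, and they are intermittent. A basic design question is which agents must be addressed so that any desired opinion profile can be produced, whatever the timing of the contacts.

Uncontrolled opinion dynamics on signed graphs is studied in [2]–[4]. Priya and Tripathy [1] add a control input. Under uniform quasi-strong $\delta$-connectivity [5] from a fixed root set $S$, they obtain convergence to a target $x_d$ with the law $u=L(t)x_d-K(t)(x-x_d)$. Its feedback term acts on $S$, but its feedforward term acts on all agents. This leaves open what can be achieved from $S$ alone.

For permanent links, such questions belong to strong structural controllability [6], where the answer is given by zero forcing [7]. Sign information is used in [8]–[10]. Reissig, Hartung and Svaricek [11] characterize the time-varying case when the nonzero coefficients vanish only on null sets of times. Mousavi, Haeri and Mesbahi [12] let arcs appear and disappear around a fixed system of forcing chains.

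For networks in which all links may disappear, the works [13]–[15] treat controllability or herdability along a prescribed sequence of graphs. Persistently excited systems [16] allow unrestricted timing, but the intermittent signal multiplies the input and the state matrix is constant. To our knowledge, no exact criterion is known when the only guarantee is that links accumulate enough weight in every time window.

We give such a criterion for directed networks whose arcs have fixed signs and independently varying bounded weights, known to the controller. Theorem 1 covers every monotone requirement on the $\delta$-arcs. It yields either a control law that reaches any target in time $3^nT$, or a periodic schedule that is never controllable. Theorem 2 makes the criterion explicit under the connectivity hypothesis of [1]. It also shows that one directed triangle of unactuated agents is an obstruction, however many actuated agents address it. Theorem 3 shows that the worst-case horizon for $N$ agents is $2^{\Theta(N)}T$, because a network can simulate a binary counter.

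The proofs use two established ideas: the variation diminishing property of tridiagonal systems [17], [18], and the pigeonhole argument on finitely many faces familiar from switched consensus [19].

Section II fixes notation and Section III states the problem. Section IV contains the lemmas and theorems. Section V gives examples, Section VI discusses the scope of the results, and Section VII concludes.

## II. NOTATIONS AND PRELIMINARIES

### Notations

The $i$-th unit vector is $\mathbf e_i$. The functions $\operatorname{sgn}$ and $|\cdot|$ act entrywise, with $\operatorname{sgn}0=0$. The restriction of a vector $p$ to an index set $S$ is $p_S$. A matrix is *Metzler* if its off-diagonal entries are nonnegative.

### Preliminaries

A signed digraph $G=(V,E)$ has arcs $e=(j,i,\sigma)$ with *tail* $j$, *head* $i\ne j$ and sign $\sigma=\pm1$. Such an arc means that $i$ listens to $j$. Parallel arcs of opposite signs are allowed. Paths and cycles are directed and simple. The sign of a cycle is the product of the signs of its arcs. A strongly connected component (SCC) is *terminal* if no arc leaves it.

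A node set $\{v_1,\dots,v_k\}$, $k\ge1$, is a *line* if the arcs inside it are exactly

$$(v_r,v_{r+1},\sigma_r),\quad (v_{r+1},v_r,\sigma_r),\qquad 1\le r<k,$$

for some signs $\sigma_r$. A single node is a line, and so is every strongly connected subgraph of a line.

Let $\Phi$ be the transition matrix of $\dot x=-L(t)x$. The system $\dot x=-L(t)x+Bu$ is controllable on $[t_0,t_1]$ if and only if the Gramian

$$W=\int_{t_0}^{t_1}\Phi(t_1,t)BB^\top\Phi(t_1,t)^\top dt$$

is nonsingular. In that case $x(t_1)=x_d$ is achieved by

$$u(t)=B^\top\Phi(t_1,t)^\top W^{-1}\bigl(x_d-\Phi(t_1,t_0)x(t_0)\bigr).\tag{1}$$

## III. PROBLEM STATEMENT

### A. Network dynamics and assumptions

Split the $N$ nodes of $G$ into a nonempty set $S$ of *leaders* and a set $R$ of $n\ge1$ *followers*. Opinions obey

$$\dot x_i=\sum_{e=(j,i,\sigma)\in E}w_e(t)\,(\sigma x_j-x_i)+u_i,\qquad u_i\equiv0\ \text{ for } i\in R.\tag{2}$$

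In matrix form, $\dot x=-L(t)x+Bu$, where $B$ has columns $\mathbf e_s$, $s\in S$. Without parallel arcs, this is the model of [1] with $a_{ij}=\sigma w_e$ and inputs restricted to $S$. Links that change sign are discussed in Section VI. We call $w=(w_e)$ a *schedule* and assume:

**(A1)** Each $w_e$ is measurable, with $0\le w_e(t)\le M_0$.

### B. Arcs, connectivity and patterns

As in [1], [5], $e$ is a *$\delta$-arc* on $[t,t+T]$ if $\int_t^{t+T}w_e\ge\delta T$. Fix a nonempty family $\mathcal F$ of subsets of $E$ that is closed under taking supersets.

**(A2)** For every $t\ge0$, the set of $\delta$-arcs on $[t,t+T]$ belongs to $\mathcal F$.

A schedule is *admissible* if (A1) and (A2) hold for some positive $\delta,M_0,T$. Two families are of particular interest.

- $\mathcal F=\{E\}$ requires every arc to be a $\delta$-arc.
- $\mathcal F_{\rm root}$ consists of the arc sets in which every follower is reachable from $S$. This is the connectivity from the root set assumed in [1]. When using it, we assume $E\in\mathcal F_{\rm root}$.

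Consider an arc set $H\subseteq E$ and a labelling $z:V\to\{0,+1,-1,*\}$. Nodes labelled $\pm1$ are *fixed*, and nodes labelled $*$ are *stars*. An arc $(j,i,\sigma)\in H$ *shows* its tail $j$

- nothing, if $z_i=0$;
- the sign $\sigma z_i$, if $i$ is fixed;
- both signs, if $i$ is a star.

**Definition 1.** A *dead end* is a line $v_1,\dots,v_k$ of $(V,H)$ consisting of stars, such that the arcs of $H$ leaving it show nothing to $v_1,\dots,v_{k-1}$ and, taken together, at most one sign to $v_k$.

**Definition 2.** A *blind pattern* of $H$ is a labelling $z\not\equiv0$ with $z_S=0$ such that

**(P1)** every node labelled $0$ is shown either no sign or both signs;

**(P2)** there is no dead end.

Without stars, (P1) is the sign condition underlying signed zero forcing [9], [10]. The stars and (P2) account for intermittency.

### C. Targeted opinion formation from the leaders

Asymptotic convergence to arbitrary targets is impossible under $\mathcal F_{\rm root}$ once a single agent $i$ has no input. Indeed, if $x(t)\to\mathbf e_i$, then eventually $\dot x_i\le-\frac12\sum_e w_e(t)$, summed over the arcs with head $i$. By (A2) this forces $x_i\to-\infty$, a contradiction. Thus the objective of [1] requires inputs at all agents. With fewer inputs, we ask to reach the target at a finite time.

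**Definition 3.** The network $(G,S,\mathcal F)$ is *steerable* if, for every admissible schedule, system (2) is controllable on some interval.

Our goal is to characterize steerability and to bound the time needed.

## IV. CONTROLLER DESIGN METHODOLOGY

We first prove four lemmas. Lemmas 1 and 2 turn a failure of controllability into a blind pattern. Lemmas 3 and 4 go in the opposite direction.

For weights $\hat w_e(\tau)\ge0$, consider

$$\dot p=\sum_{e=(j,i,\sigma)\in E}\hat w_e(\tau)\,p_i\,(\sigma\mathbf e_j-\mathbf e_i).\tag{3}$$

Thus each arc moves signed mass from its head to its tail. A nonzero solution with $p_S\equiv0$ is called *hidden*.

**Lemma 1.** *System (2) is uncontrollable on $[t_0,t_1]$ if and only if (3), with $\hat w(\tau)=w(t_1-\tau)$, has a hidden solution on $[0,t_1-t_0]$.*

*Proof.* Equation (3) reads $\dot p=-L(t_1-\tau)^\top p$, so $p(\tau)=\Phi(t_1,t_1-\tau)^\top p(0)$. Hence $p(0)^\top Wp(0)=\int_0^{t_1-t_0}\|p_S\|_2^2\,d\tau$. ∎

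**Lemma 2.** *Let $\dot y=J(\tau)y$ on $[\tau_1,\tau_2]$, with $J$ bounded, measurable, tridiagonal and Metzler. If $\operatorname{sgn}y(\tau_1)=\operatorname{sgn}y(\tau_2)$, then $\operatorname{sgn}y_1$ is constant on $[\tau_1,\tau_2]$.*

*Proof.* For $\epsilon=\pm$, let $\ell_\epsilon(y)$ be the greatest length of a subsequence of entries of $y$ with strict signs $\epsilon,-\epsilon,\epsilon,\dots$. If $y_1\ne0$, then

$$\ell_+(y)-\ell_-(y)=\operatorname{sgn}y_1.\tag{4}$$

Both $\ell_+$ and $\ell_-$ are nonincreasing along solutions. We recall the classical argument. Let $y'=y+cy_{r'}\mathbf e_r$ with $c\ge0$ and $|r-r'|=1$. An alternating subsequence of $y'$ is also one of $y$, unless it uses index $r$ with a sign that $y_r$ lacks. In that case $y_{r'}=y'_{r'}$ has this sign, so $r'$ is unused and can replace $r$. Hence $\ell_\epsilon(y')\le\ell_\epsilon(y)$. By step-function approximation of $J$ and the Lie product formula, each forward transition matrix is a limit of products of such maps and positive diagonal matrices. Since $\ell_\epsilon$ is lower semicontinuous, the inequality passes to the limit.

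Let $g$ be the solution with $g(\tau_1)=(1,\dots,1)^\top$. It stays positive because $J$ is Metzler. Fix $\tau\in[\tau_1,\tau_2]$. For small $\eta>0$, at each of the times $\tau_1,\tau,\tau_2$, the vector $\operatorname{sgn}(y\pm\eta g)$ is $\operatorname{sgn}y$ with its zeros replaced by $\pm1$.

Each of the solutions $y\pm\eta g$ therefore has the same sign vector at $\tau_1$ and $\tau_2$, so $\ell_+$ and $\ell_-$ are constant along it. By (4), its first entry has the same sign at $\tau$ as at $\tau_1$. These two signs determine $\operatorname{sgn}y_1$. ∎

A *state* is a vector $\zeta\in\{0,\pm1\}^V$ with $\zeta_S=0$. Node $j$ may *flip along* an arc $(j,i,\sigma)$ if $\zeta_j=-\sigma\zeta_i\ne0$. The flip reverses $\zeta_j$. A sequence of changes is *closed* if it returns to its initial state.

**Lemma 3.** *Let $z$ be a blind pattern of $H$. One can replace the stars by signs so that the resulting state $\zeta^0$ starts a closed sequence of flips along arcs of $H$ in which the nodes that flip are exactly the stars.*

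*Proof.* Call a set $A$ of stars *mobile* if, for some replacement of the stars by signs, there is a closed sequence in which exactly the nodes of $A$ flip, always along arcs whose heads are fixed or lie in $A$. The signs of the other stars are then irrelevant. So a disjoint union of mobile sets is mobile.

Suppose that $A$ is mobile and a star $j\notin A$ has an arc $(j,i,\sigma)$ with $i\in A$. Start with $\zeta_j=\sigma\zeta_i$, and flip $j$ after each flip of $i$. This shows that $A\cup\{j\}$ is mobile. It therefore suffices to find a nonempty mobile set in each terminal SCC $K$ of the subgraph induced by the stars.

*Case 1: $K$ contains a cycle that is negative or has length at least three.* Call an arc $(j,i,\sigma)$ of the cycle *violated* if $\zeta_j=-\sigma\zeta_i$. Choose signs with exactly one violated arc if the cycle is negative, and exactly two otherwise. Some arc is not violated. Hence some node has a violated outgoing arc and an unviolated incoming arc.

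Flipping this node moves the violation one arc backward and preserves the number of violations. Repeat until a state recurs. In the closed part of the sequence, each arc is repaired by its tail as often as it is violated by its head. So all nodes of the cycle flip equally often, and the cycle is mobile.

Outside Case 1, every cycle of $K$ is a positive 2-cycle. Thus $K$ is a tree whose edges are pairs of opposite arcs of equal sign. Reversing $\zeta_v$ together with the signs of all arcs at $v$ preserves the flip rule. We may therefore assume that all arcs in $K$ are positive, so that a node can copy any neighbor in $K$.

*Case 2: a node $b$ has three neighbors in $K$.* Start with $\zeta_b=+1$ and take these neighbors through

$$({+}{+}{-}),\ ({+}{-}{-}),\ ({+}{-}{+}),\ ({-}{-}{+}),\ ({-}{+}{+}),\ ({-}{+}{-}),\ ({+}{+}{-}).$$

At each change the new sign is held by another neighbor, so $b$ can copy it and pass it on. These four nodes form a mobile set.

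Otherwise $K$ is a line $v_1,\dots,v_k$. It is terminal and is not a dead end in either ordering. Hence one of the following cases holds.

*Case 3: fixed nodes show both signs to one node of $K$.* That node alone is mobile.

*Case 4: a fixed node shows a sign, say $+$, to an interior node $b$.* Let $a,c$ be the neighbors of $b$ in $K$. Take $(a,b,c)$ through

$$({-}{-}{-}),\ ({-}{+}{-}),\ ({+}{+}{-}),\ ({+}{-}{-}),\ ({-}{-}{-}),$$

and repeat with $a$ and $c$ exchanged. So $\{a,b,c\}$ is mobile.

*Case 5: $k\ge2$ and fixed nodes show signs to both $v_1$ and $v_k$.* If these signs differ, spread each in turn over the whole line. If both are, say, $+$, start from all $-$. Spread $+$ from $v_1$ to $v_{k-1}$, spread $-$ back from $v_k$, and repeat from the other end. So $K$ is mobile. ∎

To realize sign changes by solutions of (3), we use five kinds of *steps* from a state $\zeta$ to a state $\zeta'$. A pair step uses two arcs $(j,i,\sigma)$ and $(j,i',\sigma')$. Every other step uses one arc $(j,i,\sigma)$. The last column refers to Lemma 4.

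| Step | Condition | Effect on $\zeta$ | Amount $f$ |
|---|---|---|---|
| idle | $\zeta_i=0$ | none | $0$ |
| leak | $\zeta_i\zeta_j\ne0$ | none | $0<f<\lvert q'_j\rvert$ |
| pair | $\sigma\zeta_i=-\sigma'\zeta_{i'}\ne0$ | none | any $f>0$ |
| cancel | $\zeta_j=-\sigma\zeta_i\ne0$ | $\zeta'_j=0$ | any $f>0$ |
| copy | $j\in R,\ \zeta_j=0\ne\zeta_i$ | $\zeta'_j=\sigma\zeta_i$ | $f=\lvert q'_j\rvert$ |

A flip is a cancel step followed by a copy step on the same arc. Run forward, a step may fail because the head has too little mass. Run backward, it is always possible.

**Lemma 4.** *Take a step from $\zeta$ to $\zeta'$, a vector $q'$ with $\operatorname{sgn}q'=\zeta'$, and $f$ as in the table. Put*

$$q=q'+f\sum_{(j,i,\sigma)}\zeta_i(\mathbf e_i-\sigma\mathbf e_j),\tag{5}$$

*summed over the arcs of the step. Then $\operatorname{sgn}q=\zeta$ and $\|q\|_1\ge\|q'\|_1$. For every $h>0$, there are continuous weights on $[0,h]$, positive on these arcs and zero elsewhere, under which (3) takes $q$ to $q'$ with $p_S\equiv0$.*

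*Proof.* For an idle step, $q=q'$ and we use the weight $1/h$. For the other steps, each arc in (5) increases the modulus at its head by $f$ and preserves the sign there. The tail coordinate changes by at most $f$. It is unchanged for a pair and keeps its sign for a leak. It becomes $-f\sigma\zeta_i$ for a cancel step and $0$ for a copy step. This proves the first two claims.

Set $p(\tau)=q+(q'-q)\tau/h$, so that $p_S\equiv0$. On each arc of the step take

$$\hat w_e(\tau)=\frac{f}{h\,|p_i(\tau)|}.\tag{6}$$

Since $\operatorname{sgn}p_i\equiv\zeta_i\neq0$, this weight is continuous and $p$ solves (3). ∎

We call the passage from $q'$ to $q$ *undoing* the step. We can now state the main result.

**Theorem 1.** *The network $(G,S,\mathcal F)$ is steerable if and only if no $H\in\mathcal F$ has a blind pattern. More precisely:*

*(a) Suppose that no $H\in\mathcal F$ has one. For every admissible schedule, (2) is controllable on every interval $[t_0,t_1]$ of length $3^nT$. The law (1) achieves $x(t_1)=x_d$ with*

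$$\|u(t)\|\le C\bigl(\|x(t_0)\|+\|x_d\|\bigr),$$

*where $C$ depends only on $G,S,\mathcal F,\delta,M_0,T$.*

*(b) Suppose that some $H\in\mathcal F$ has one. For every $T>0$ there is a piecewise continuous $T$-periodic schedule, admissible with window $T$ and some $\delta,M_0>0$, for which (2) is controllable on no interval.*

*Proof.* **Step 1 (From a hidden solution to a pattern).** Suppose that (2) is uncontrollable on an interval of length $3^nT$, and let $p$ be a hidden solution. It has at most $3^n$ possible sign vectors. So two of the times $0,T,\dots,3^nT$, say $\tau_1<\tau_2$, satisfy $\operatorname{sgn}p(\tau_1)=\operatorname{sgn}p(\tau_2)$.

Put $I=[\tau_1,\tau_2]$ and $H=\{e:\int_I\hat w_e>0\}$. By (A2), $H\in\mathcal F$. Let $z_i=\operatorname{sgn}p_i$ if this sign is constant on $I$, and $z_i=*$ otherwise. Then $z_S=0$. Also $z\not\equiv0$, because a nonzero solution of (3) never vanishes.

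Suppose that $z_j=0$ and $j$ is shown exactly one sign $\epsilon$. Since $p_j\equiv0$ on $I$,

$$0=\epsilon\int_I\dot p_j\,d\tau=\sum_{e=(j,i,\sigma)\in H}\int_I\hat w_e\,\epsilon\sigma p_i\,d\tau>0.$$

This contradiction proves (P1).

Suppose that $v_1,\dots,v_k$ is a dead end. Choose signs $\gamma_r$ with $\gamma_r\gamma_{r+1}=\sigma_r$, where $\gamma_k$ is the sign shown to $v_k$ from outside the line, if there is one. Set $y_r=\gamma_rp_{v_r}$ for $r\le k$ and $y_{k+1}\equiv1$.

By (3), $\dot y=Jy$ on $I$ for a bounded tridiagonal $J$ whose last row is zero. The couplings among $y_1,\dots,y_k$ are arc weights. The remaining coupling is

$$J_{k,k+1}=\sum_e\hat w_e\,\gamma_k\sigma p_i\ \ge0,$$

summed over the arcs $(v_k,i,\sigma)\in H$ leaving the line. By Lemma 2, $\operatorname{sgn}p_{v_1}$ is constant on $I$, although $v_1$ is a star. This proves (P2). So $z$ is a blind pattern, and the controllability claim in (a) follows.

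**Step 2 (Uniform input bound).** Fix $\delta,M_0,T$. Consider the schedules on $[0,3^nT]$ that satisfy (A1), and satisfy (A2) for the windows inside this interval. They form a weak-$*$ sequentially compact set. Indeed, along a convergent sequence and for a given window, some set of $\delta$-arcs occurs infinitely often, and its arcs remain $\delta$-arcs in the limit.

By the Arzelà–Ascoli theorem and uniqueness of solutions, weak-$*$ convergence implies uniform convergence of $\Phi$, and hence convergence of $W$. Step 1 used only windows inside the interval, so $W$ is nonsingular on this whole set. Thus $\Phi$ and $W^{-1}$ are uniformly bounded, which completes (a).

**Step 3 (From a pattern to a closed sequence of steps).** Let $z$ be a blind pattern of $H\in\mathcal F$. If some follower is unreachable from $S$ in $H$, unit weights on $H$ and zero weights elsewhere prove (b). So assume that all followers are reachable.

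Take the closed sequence of Lemma 3 and split each flip into its two steps. Every star now takes all three values $0,\pm1$. For each arc $(j,i,\sigma)\in H$, insert a further step using it:

- If $z_i\in\{0,*\}$, insert an idle step at a moment when $\zeta_i=0$.
- If $i$ is fixed and $z_j\ne0$, insert a leak at the start.
- If $i$ is fixed and $z_j=0$, then by (P1) another arc shows $j$ the sign $-\sigma z_i$. Its head is fixed or takes both signs. Insert a pair step at a moment when the pair condition holds.

The result is a closed sequence from $\zeta^0$ that uses every arc of $H$.

**Step 4 (Making the amplitudes periodic).** Let $U=\{i:z_i\ne0\}$. Start from any $q^0$ with $\operatorname{sgn}q^0=\zeta^0$ and undo the steps in reverse order. Use $f=\|q'\|_1$ for cancel and pair steps, and $f=|q'_j|/2$ for leaks.

In each step, $|q|$ is a linear function of $|q'|$ with nonnegative coefficients. One complete pass therefore acts on $|q^0_U|$ by a nonnegative matrix $A$ that does not depend on $q^0$. We claim that $A^n$ has positive entries.

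Perform $n$ passes. Call a coordinate *large* at a given stage if its modulus is at least $c\|q^0\|_1$ for some $c>0$ independent of $q^0$. A large coordinate stays large until it is set to zero, since any other step at worst halves it.

The norm never decreases, so a star becomes large whenever a cancel step at it is undone. From the end of the first pass on, each star is thus large whenever it is nonzero.

Next, a fixed node $i$ at distance $d$ from $S$ in $H$ is large after $d$ passes. To see this, take the last arc $(j,i,\sigma)$ of a shortest path from $S$. If $z_j=0$, the pair step of this arc makes $i$ large in the first pass. Otherwise $d\ge2$, and its leak adds $|q'_j|/2$ to the modulus at $i$. In pass $d$, the coordinate $q'_j$ is large, either because $j$ is a star or by induction on $d$. Since $d\le n$, the claim follows.

By Perron's theorem, $A$ has a positive eigenvector with eigenvalue $\lambda>0$. Take it as $|q^0_U|$, and give the steps durations that sum to $T$. Lemma 4 provides weights $\hat w$ on $[0,T]$ that take $\lambda q^0$ to $q^0$ with $p_S\equiv0$.

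Extend $\hat w$ periodically and set $p(\tau+T)=p(\tau)/\lambda$. This is a hidden solution on $\mathbb R$. The schedule $w(t)=\hat w(-t)$ is bounded, and every arc of $H$ has positive integral over a period. It is therefore admissible, and Lemma 1 proves (b). ∎

An arc with head in $S$ shows nothing. So the internal structure of $S$, including the structural balance assumed in [1], does not affect whether an arc set has a blind pattern. We now make the criterion explicit, using two conditions on $G$.

**(C1)** Every SCC of the subgraph induced by $R$ is a line.

**(C2)** No path starting in $S$, including a path of length zero, ends at a node with two outgoing arcs whose heads are followers off the path.

**Theorem 2.**

*(a) For every $\mathcal F$, steerability implies (C1).*

*(b) For $\mathcal F=\mathcal F_{\rm root}$, the network is steerable if and only if (C1) and (C2) hold. This is decidable in polynomial time.*

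*(c) For $\mathcal F=\{E\}$, deciding steerability is coNP-complete.*

*Proof.* Note first that a dead end is a terminal SCC of the subgraph induced by the stars, since an arc to another star would show both signs.

(a) Let $K$ be a follower SCC that is not a line. Label by $*$ every follower with a path to $K$ inside $R$, and label all other nodes $0$. There are no fixed nodes, so (P1) holds. The only terminal SCC of stars is $K$, so (P2) holds. This is a blind pattern of $E\in\mathcal F$.

(b) Suppose that (C2) fails. Start from the offending path and its two outgoing arcs. Repeatedly add an arc from a reached node to an unreached follower. This gives $H\in\mathcal F_{\rm root}$ in which no other arc enters the heads of those two arcs.

Give these heads signs such that the two arcs show opposite signs. If the heads coincide, the arcs have opposite signs and either choice works. With $0$ elsewhere, this is a blind pattern. Together with (a), this proves necessity.

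Conversely, assume (C1) and (C2), and let $z$ be a blind pattern of some $H\in\mathcal F_{\rm root}$. Take a path in $H$ from $S$ whose last node $v_1$ is its only node with a nonzero label. By (C2), the predecessor of $v_1$ has no other arc to a node with a nonzero label. So (P1) makes $v_1$ a star.

Extend the path in $H$ through stars $v_1,\dots,v_k$ as far as possible. By (C2), each $v_r$ has at most one arc to a node with a nonzero label outside $\{v_1,\dots,v_r\}$. For $r<k$ this is the path arc. For $r=k$ its head, if it exists, is fixed.

The nodes reachable from $v_k$ in $H$ within $\{v_1,\dots,v_k\}$ form a strongly connected set $\{v_a,\dots,v_k\}$. By (C1) it is a line. The path $v_a,\dots,v_k$ visits all its nodes, so it runs from one end to the other. By the preceding paragraph this line is a dead end, a contradiction.

Condition (C1) is checked by computing SCCs. Condition (C2) needs one reachability test for each pair of arcs with a common tail.

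(c) Blind patterns can be verified in polynomial time, so the problem is in coNP. Klee, Ladner and Manber [20] proved that recognizing sign matrices that are not L-matrices is NP-complete. Equivalently, given a matrix $Q$ with entries in $\{0,\pm1\}$, it is NP-complete to decide whether some nonzero vector $z$ with entries in $\{0,\pm1\}$ makes every column of $\operatorname{diag}(z)Q$ either vanish or contain both signs.

Create a follower for each row, a leader for each column, and an arc $(s,i,Q_{is})$ for each nonzero entry. Any star would be a dead end. So the blind patterns are exactly these vectors $z$. ∎

Finally, we show that the horizon in Theorem 1 cannot be made polynomial.

**Theorem 3.** *For every $m\ge1$ there is an acyclic network with $N=3m+2$ nodes that is steerable for $\mathcal F=\{E\}$ and has the following property. For every $T>0$, some admissible schedule with $M_0T=O(N^2)$ and $1/(\delta T)=O(N)$ is uncontrollable on an interval of length $(2^m-1)T/2$.*

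*Proof.* **Step 1 (The network).** The followers are $a_0,\dots,a_m$ and $b_1,\dots,b_m$. The leaders are $s,s_1,\dots,s_m$. There is a positive arc $s\to a_m$. For $1\le k\le m$ there are positive arcs

$$a_k\to a_{k-1},\qquad a_k\to b_k,\qquad b_k\to a_{k-1},\qquad s_k\to b_k,$$

and a negative arc $s_k\to a_{k-1}$.

Suppose that $z$ is a blind pattern. If it has stars, acyclicity gives a star with no arc to another star. By (P2) this star is shown both signs. It is therefore some $a_k$ with $z_{b_k}=-z_{a_{k-1}}=\pm1$, and then (P1) fails at $s_k$. So there are no stars.

Now (P1) at $s$ gives $z_{a_m}=0$. If $z_{a_k}=0$, then (P1) at $a_k$ gives $z_{b_k}=-z_{a_{k-1}}$, while (P1) at $s_k$ gives $z_{b_k}=z_{a_{k-1}}$. Both labels vanish, and induction yields $z\equiv0$. This contradiction shows that the network is steerable.

**Step 2 (A binary counter).** Call a state *settled* if all followers are nonzero, $\zeta_{a_0}=1$, and $\zeta_{b_k}=\zeta_{a_{k-1}}$ for all $k$. It encodes the binary number $\beta_1\cdots\beta_m$, where $\beta_k=1$ exactly when $\zeta_{a_k}\ne\zeta_{a_{k-1}}$.

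Let $l$ be the last index with $\beta_l=1$. Then $a_l,\dots,a_m$ and $b_{l+1},\dots,b_m$ all have the sign opposite to $a_{l-1}$. Perform the following flips:

1. For $k=l,\dots,m$ in order, flip $a_k$ along $a_k\to a_{k-1}$.
2. For each $k>l$ with $k-l$ odd, flip $a_k$ back along $a_k\to b_k$, and then flip $b_k$ along $b_k\to a_{k-1}$.

The new state is settled. It has $\beta_l=0$ and $\beta_k=1$ for $k>l$, so the number has decreased by one.

A *round* consists of these flips, then a leak on every arc between followers, and then a pair step at every $s_k$. We also insert an idle step on $s\to a_m$ in the middle of the first flip of $a_m$. Each round has $\Theta(N)$ steps and uses every arc. Counting down from $1\cdots1$ takes $2^m-1$ rounds.

Give each round the duration $T/2$, divided equally among its steps. Lemma 4 yields a hidden solution for time $(2^m-1)T/2$. Extend the weights periodically and reverse time. Every window of length $T$ contains a complete round, so the schedule is admissible.

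**Step 3 (Size of the weights).** Start undoing from a final vector whose follower entries have modulus $1$. In the $r$-th round undone, use $f=2^r$ for pair and cancel steps and $f=2^{r-4}$ for leaks.

Suppose inductively that all follower moduli are at least $2^{r-2}$ when we begin undoing this round. The pair steps raise all of them except the one at $a_m$ to at least $2^r$. The leaks lower any modulus by at most $2^{r-3}$. Undoing a flip gives the flipped node modulus $2^r$ and lowers no other modulus. Since $a_m$ flips, all follower moduli end at least $2^{r-1}$, which continues the induction. Throughout the round, nonzero moduli between steps are at least $2^{r-3}$.

Undoing a copy step preserves $\|q\|_1$, and undoing any other step adds at most $2^{r+1}$. Hence $\|q\|_1=O(N2^r)$. In (6) we therefore have $c_1/N\le f/|p_i|\le c_2N$ for absolute constants $c_1,c_2>0$, and $h=\Theta(T/N)$. All weights are $O(N^2/T)$, and each arc has integral $\Omega(1/N)$ in each round. ∎

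By Theorems 1 and 3, the worst-case horizon over steerable networks with $N$ agents is $2^{\Theta(N)}T$.

## V. ILLUSTRATIVE EXAMPLES

*A leader for every follower can fail.* Take the positive cycle $1\to2\to3\to1$ and give each follower its own leader. With constant positive weights this network is controllable.

Now activate one arc at a time in (3), with unit weight for time $\ln2$, starting from $p_R=(0,1,-1)$. The arc from the leader of agent 1 has no effect. The arcs $1\to2$ and $2\to3$ then give

$$(0,1,-1)\ \mapsto\ (\tfrac12,\tfrac12,-1)\ \mapsto\ (\tfrac12,0,-\tfrac12).$$

This is a cyclic shift of the initial vector multiplied by $-\frac12$. Repeating twice with shifted indices gives $-\frac18(0,1,-1)$. After time reversal, we obtain a schedule of period $9\ln2$ that uses every arc and is never controllable.

*Intermittency can require linearly many leaders.* Consider a $2\times k$ grid with positive arcs in both directions. If the weights never vanish, the two agents at one end suffice, by [11, Theorem III.9]. If the arcs are only required to be $\delta$-arcs, (C1) demands a leader in every square. At least $\lfloor N/4\rfloor$ leaders are then needed.

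*Networks that are steerable.* With one leader $s$ and $\mathcal F=\mathcal F_{\rm root}$, Theorem 2(b) leaves exactly the chains $s\to v_1\to\dots\to v_n$. Any arc between followers may be accompanied by a reverse arc of the same sign, and arcs into $s$ are arbitrary.

Now order several such chains, and add arbitrary signed arcs from later chains to earlier ones. Let $\mathcal F$ require only the forward chain arcs. A blind pattern would restrict to a blind pattern of the first chain on which it is nonzero, which is impossible. So two leaders can steer networks with $\Theta(N^2)$ intermittent arcs.

## VI. DISCUSSION

The proof of Theorem 1(a) never uses the values of the diagonal entries of $L(t)$. It remains valid when known bounded diagonal terms are added, such as stubbornness or bounded gains $K(t)$ as in [1]. The constant $C$ then depends also on their bound.

A link $a_{ij}(t)$ that changes sign is represented by two parallel arcs carrying its positive and negative parts. Theorem 1(a) applies unchanged. The schedule in part (b), however, may activate two parallel arcs together. To avoid this, alternate them rapidly with doubled weights. The resulting schedules are admissible with constants $(\delta/2,2M_0,T)$ and converge weak-$*$ to the original one. Their Gramians on any fixed interval tend to a singular matrix. So for sign-changing links, the same criterion exactly characterizes steering with a horizon and an input bound that are uniform over schedules, for each choice of $\delta,M_0,T$.

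The results concern the worst schedule, and a network with a blind pattern may be controllable for many particular ones. Part (b) chooses its own $\delta$ and $M_0$, so for prescribed values of these constants we prove only sufficiency. The same is true if opposite arcs must carry equal weights. Finally, the law (1) uses the weights over the whole horizon, as is possible for a known periodic schedule like the one simulated in [1].

## VII. CONCLUSION

For signed directed networks with known, bounded and independently varying weights, a set of leaders can reach every opinion profile under every admissible schedule exactly when no permitted arc set has a blind pattern. In that case time $3^nT$ suffices, and exponential time is sometimes necessary. Under the connectivity hypothesis of [1], the criterion reduces to two conditions that can be checked in polynomial time. Exact criteria for symmetric weights, and for steering only part of the population, remain open.
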